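\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\tav}{\theta_{\rm av}}
\newcommand{\tL}{\theta_{\rm L}}
\newcommand{\tcut}{\tau_{\rm cut}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}

\title{Worst-case conservatism of Lyapunov dwell-time conditions for linear impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a finite-dimensional linear impulsive system with a Hurwitz flow matrix be ISS for all impulse time sequences with dwell time $\theta$. We determine how large a dwell time the best ISS-Lyapunov function may still require in the nonlinear fixed dwell-time condition. The exact worst case over all systems whose flow matrix has a given minimal polynomial is the value of an extremal problem for exponential polynomials. The same number is the optimal bound for the minimal average dwell time.

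For real spectrum we express this number through a Chebyshev polynomial. For any Hurwitz spectrum its ratio to $\theta$ tends, as $\theta\to\infty$, to the stiffness ratio of the flow. An example shows that for nonlinear jumps the dwell time required by a global Lyapunov function admits no such bound.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}

A stable continuous process may lose its stability if it is disturbed by jumps too often. For impulsive systems \cite{SaP95} one therefore looks for a distance between the jumps, called a dwell time, which preserves input-to-state stability (ISS) in the sense of \cite{Son89}.

Such a distance is usually computed from an ISS-Lyapunov function, by comparing its decay along the flow with its growth at a jump. Exponential Lyapunov functions lead to the average dwell-time (ADT) condition of \cite{HLT08}. Dashkovskiy and Mironchenko \cite{DM12}, \cite{DM13} admitted arbitrary rates and proved ISS under a nonlinear fixed dwell-time (FDT) condition. They also discussed tightness of their generalized ADT condition when the rates are given and the system may vary.

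In applications the system is given and the Lyapunov function may vary. This suggests another question. \textit{If the best ISS-Lyapunov function is used, exponential or not, by how much can the FDT condition overestimate the true minimal dwell time?}

Some loss is to be expected, because the integral in the FDT condition also controls stability under bounds on the mean frequency of impulses \cite{MHF19}. The closest work known to us is that of Della Rossa and Tanwani \cite{DRT25} on switched systems. They characterize the analogous Lyapunov conditions by an estimate of trajectories, and they give a linear system which is stable for a certain dwell time but unstable for the same average dwell time. The loss can be avoided by conditions which involve the flow map or a timer, see \cite{Wir05}, \cite{BFP26}. We are not aware of a result which bounds the loss independently of the jumps, or determines its largest value.

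We answer the question for linear systems with a Hurwitz flow matrix $A$. To the minimal polynomial $q$ of $A$ we assign a function $\Theta_q$. If the true minimal dwell time is at most $\theta$, then each number above $\Theta_q(\theta)$ satisfies the FDT condition for a polynomial ISS-Lyapunov function, and it is an admissible average dwell time. Neither the jump matrix nor the eigenvectors of $A$ enter the bound. Both statements are \textit{sharp for every $q$ and every $\theta>0$}, already in dimension $2\deg q$. If the spectrum is real, they are sharp for each individual $A$, and $\Theta_q$ is given by a Chebyshev polynomial.

We also find both limits of the worst case for each individual Hurwitz matrix. For large $\theta$ the dwell time is overestimated by the factor $\Lambda/\lambda$, the ratio of the fastest and the slowest decay rates of the flow. For $\theta\to0$ the worst case tends to the cut tail point of Kamalov and Protasov \cite{KP22}, which is positive unless $A$ is a multiple of the identity. For nonlinear jumps the situation is different: we give a planar system which is ISS for every impulse time sequence, although the FDT condition holds for no Lyapunov function and no dwell time.

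The idea of studying a Lyapunov norm through extremal problems for exponential polynomials is taken from Protasov and Jungers \cite{PJ14}, who apply it to discretization, and from \cite{KP22}, where it shows that long switching intervals do not affect stability. Here the polynomials are extrapolated to intervals \textit{shorter} than the dwell time, and the extremal ones are then realized by jump matrices.

Section \ref{Prelim} contains the definitions and the facts on exponential polynomials which we need. The results are stated and proved in Section \ref{Main}. Section \ref{Concl} summarizes them and names what remains open.

\section{Preliminaries}
\label{Prelim}

An impulse time sequence is a set $T=\{t_i\}_{i=1}^\infty$ with $t_0<t_1<t_2<\ldots$ and $t_i\to\infty$. We study the system
\begin{equation}
\label{Sys}
\left\{
\begin{array}{ll}
\dot x(t)=f(x(t),u(t)), & t\in[t_0,\infty)\setminus T,\\
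x(t)=g(x^-(t),u^-(t)), & t\in T,
\end{array}
\right.
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $x(t_0)=x_0$. The maps $f,g$ are continuously differentiable and vanish at $(0,0)$. Inputs are bounded, right-continuous and have left limits, which are marked by a minus sign. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\rho$ for the spectral radius. The classes $\Kinf$ and $\KL$ have their usual meaning, and $\PD$ consists of the continuous functions $\R_+\to\R_+$ which vanish exactly at $0$.

\begin{Def}
System \eqref{Sys} is ISS for the sequence $T$ if, for some $\beta\in\KL$ and $\gamma\in\Kinf$, all its solutions satisfy
\[
|x(t)|\le\max\{\beta(|x_0|,t-t_0),\gamma(\|u\|_\infty)\},\quad t\ge t_0 .
\]
\end{Def}

\begin{Def}
Let $V\in C^1(\R^n,\R_+)$ satisfy $\psi_1(|x|)\le V(x)\le\psi_2(|x|)$ with $\psi_1,\psi_2\in\Kinf$. It is an ISS-Lyapunov function if there are $\chi\in\Kinf$ and $\varphi,\alpha\in\PD$ with
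\begin{equation}
\label{LF}
V(x)\ge\chi(|u|)\ \Rightarrow\
\nabla V(x)\cdot f(x,u)\le-\varphi(V(x)),\quad V(g(x,u))\le\alpha(V(x)).
\end{equation}
It is exponential with rate coefficients $c,d$ if $\varphi(s)=cs$ and $\alpha(s)=e^{-d}s$. We say that $V$ certifies the dwell time $\theta>0$ if for some $\delta>0$ it satisfies the FDT condition
\begin{equation}
\label{FDT}
\int_a^{\alpha(a)}\frac{ds}{\varphi(s)}\le\theta-\delta\quad\mbox{for all }a>0 .
\end{equation}
\end{Def}

Let $S_\theta$ be the set of sequences with $t_{i+1}-t_i\ge\theta$ for all $i\ge1$, and let $N(t,s)$ count the impulse times in $(s,t]$. A sequence has average dwell time $\tau$ if $N(t,s)\le N_0+(t-s)/\tau$ for some $N_0$ and all $t\ge s\ge t_0$. We compare three numbers, with the convention $\inf\emptyset=\infty$:
\begin{align*}
\theta_*&:=\inf\{\theta>0:\ \text{\eqref{Sys} is ISS for each } T\in S_\theta\},\\
\tav&:=\inf\{\tau>0:\ \text{\eqref{Sys} is ISS for each $T$ with average dwell time }\tau\},\\
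\tL&:=\inf\{\theta>0:\ \text{some ISS-Lyapunov function certifies }\theta\}.
\end{align*}
Clearly $\theta_*\le\tav$, and \cite[Theorem 1]{DM12} says that $\theta_*\le\tL$. An exponential ISS-Lyapunov function with $c>0>d$ certifies every $\tau>-d/c$. By \cite[Theorem 2]{DM12} it also implies ISS for all sequences with such an average dwell time. Hence in this case
\begin{equation}
\label{ExpBound}
\max\{\tL,\tav\}\le-d/c .
\end{equation}

Throughout the paper $q$ is a real monic polynomial of degree $\nu\ge1$, whose roots have real parts $-\lambda_1,\ldots,-\lambda_\nu<0$. Put $\lambda:=\min_j\lambda_j$ and $\Lambda:=\max_j\lambda_j$. Let $\kappa$ and $\kappa_0$ be the largest multiplicities of roots with real part $-\Lambda$ and $-\lambda$, respectively. The real solutions of $q(\frac{d}{ds})p=0$ on $\R$ form a $\nu$-dimensional shift-invariant space $E_q$, which we equip with the norm $\|p\|_+:=\max_{s\ge0}|p(s)|$. Define
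\[
M(s):=\max\{|p(s)|:\ p\in E_q,\ \|p\|_+\le1\},\quad s\in\R .
\]

\begin{Lemm}
\label{LemM}
The function $M$ is continuous and nonincreasing, $M(0)=1$, and there is $C>0$ such that for all $s\ge0$
\begin{gather}
\label{Mplus}
e^{-\lambda s}\le M(s)\le C(1+s)^{\kappa_0-1}e^{-\lambda s},\\
\label{Mminus}
C^{-1}(1+s)^{\kappa-1}e^{\Lambda s}\le M(-s)\le C(1+s)^{\kappa-1}e^{\Lambda s}.
\end{gather}
The number $\tcut:=\max\{s:M(s)=1\}$ is positive if $\nu\ge2$. If $\|p\|_+=|p(\tcut)|=1$, then $\max_{[-\theta,0]}|p|>1$ for every $\theta>0$. In particular, $M(-\theta)>1$.
\end{Lemm}
\begin{proof}
Continuity follows from compactness of the unit ball of $E_q$. A shift to the left does not increase $\|\cdot\|_+$, so $M$ is nonincreasing. Shifting a point of maximum of $|p|$ to $0$ gives $M(0)=1$. The upper estimates follow by expanding $p$ in the standard basis of $E_q$. For the lower ones use the functions
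\[
t\mapsto e^{-\lambda t}\cos\omega(t-s),\qquad t\mapsto(1-t)^{\kappa-1}e^{-\Lambda t}\cos\omega'(t+s),
\]
where $\omega,\omega'$ are the imaginary parts of suitable roots. The first has norm at most $1$, and the norm of the second is bounded uniformly in $s$.

If $\nu\ge2$, some nonzero $p\in E_q$ vanishes at $0$. Its norm is attained at a positive point, so $\tcut>0$. Finally, let $\|p\|_+=|p(\tcut)|=1$. If $|p|\le1$ on $[-\theta,0]$, then the function $p(\cdot-\theta)$ shows that $M(\tcut+\theta)=1$, which is impossible.
\end{proof}

For $s>0$ the extremal problem defining $M$ appears in \cite[Theorem 2]{KP22}, which identifies $\tcut$ with the least cut tail point of a matrix with minimal polynomial $q$.

For $\theta>0$ and $h:[-\theta,\infty)\to\R_+$ we set, with $\ln0=-\infty$,
\begin{equation}
\label{Theta}
J_\theta[h]:=\inf_{c>0}\ \sup_{s\ge-\theta}\Big(\theta+s+\frac{\ln h(s)}{c}\Big),
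\qquad \Theta_q(\theta):=J_\theta[M].
\end{equation}
Thus $\Theta_q(\theta)$ is the infimum of the zeros of all decreasing affine functions which lie above $t\mapsto\ln M(t-\theta)$ on $\R_+$. The function
\[
H(c):=\sup_{t\ge0}\big(ct+\ln M(t-\theta)\big)
\]
is positive and nondecreasing. By \eqref{Mplus} it is finite for $c<\lambda$ and infinite for $c>\lambda$. Therefore
\begin{equation}
\label{ThetaH}
\Theta_q(\theta)=\inf_{0<c<\lambda}H(c)/c<\infty .
\end{equation}

Lower estimates will come from the following dual description of $J_\theta$.

\begin{Lemm}
\label{LemTwo}
Let $\sup h>1$, let $h$ be positive at arbitrarily large points, and let $\tau<J_\theta[h]$. Then there are $s_1,s_2\ge-\theta$ and integers $i,j\ge1$ with
\begin{equation}
\label{Two}
\theta+\frac{is_1+js_2}{i+j}>\tau,\qquad h(s_1)^i\,h(s_2)^j>1 .
\end{equation}
\end{Lemm}
\begin{proof}
Let $\Gamma:=\{(\theta+s,\ln h(s)):h(s)>0\}$ and $O:=(\tau,\infty)\times(0,\infty)$. Suppose that the convex hull of $\Gamma$ misses $O$. By separation there are $a,b\ge0$, not both zero, with $at+by\le a\tau$ for all $(t,y)\in\Gamma$. The two assumptions on $h$ exclude $a=0$ and $b=0$. The choice $c=a/b$ in \eqref{Theta} now gives $J_\theta[h]\le\tau$, a contradiction.

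By Carath\'eodory's theorem a point of $O$ lies in a triangle, possibly degenerate, with vertices in $\Gamma$. Moving this point upwards we reach a side of the triangle without leaving $O$. Since $O$ is open, it contains a convex combination of the ends of this side with positive rational weights. This is \eqref{Two}.
\end{proof}

\section{Conservatism of the dwell-time condition}
\label{Main}

Until Section \ref{Nonlin} we consider linear systems
\begin{equation}
\label{Lin}
\left\{
\begin{array}{ll}
\dot x(t)=Ax(t)+Bu(t), & t\notin T,\\
x(t)=Gx^-(t)+Du^-(t), & t\in T,
\end{array}
\right.
\end{equation}
with a Hurwitz matrix $A$. For $\tau_1,\ldots,\tau_k\ge0$ denote
\[
\Pi(\tau_1,\ldots,\tau_k):=Ge^{\tau_kA}\cdots Ge^{\tau_1A}.
\]
An unstable product of this kind restricts $\theta_*$ through its shortest interval, but it restricts every Lyapunov function through its mean interval.

\begin{Lemm}
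\label{LemPer}
If $\rho(\Pi(\tau_1,\ldots,\tau_k))>1$, then $\theta_*>\min_i\tau_i$, and both $\tav$ and $\tL$ exceed $\bar\tau:=(\tau_1+\ldots+\tau_k)/k$.
\end{Lemm}
\begin{proof}
The spectral radius stays above $1$ if all $\tau_i$ are increased by a small $\eps>0$. Let $T$ be the sequence whose intervals $t_i-t_{i-1}$ repeat $\tau_1+\eps,\ldots,\tau_k+\eps$ periodically. For $u=0$ some solution is unbounded along the times $t_{jk}$, $j\in\N$, so the system is not ISS for $T$. This sequence has dwell time $\min_i\tau_i+\eps$ and average dwell time $\bar\tau+\eps$ (with $N_0=k$). The claims on $\theta_*$ and $\tav$ follow.

Let $V$ certify $\theta$, and put $F(r):=\int_1^r ds/\varphi(s)$. The above solution never vanishes. By \eqref{LF} and \eqref{FDT} the function $F(V(x(t)))$ decreases with rate at least $1$ between the jumps, and grows by at most $\theta$ at a jump. If $\theta\le\bar\tau+\eps$, then $V(x(t_{jk}))\le V(x_0)$ for all $j$, which contradicts unboundedness.
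\end{proof}

The next lemma produces jump matrices with prescribed products.

\begin{Lemm}
\label{LemReal}
Let $\theta>0$, $U\in\R^{n\times r}$, $Z\in\R^{r\times n}$, and put $X(s):=Ze^{sA}U$ and $G:=e^{-\theta A}UZ$. Then
\[
\rho(\Pi(\tau_1,\ldots,\tau_k))=\rho\big(X(\tau_k-\theta)\cdots X(\tau_1-\theta)\big).
\]
If $\sup_{s\ge0}|X(s)|<1$, then \eqref{Lin} is ISS for each $T\in S_\theta$, whatever $B$ and $D$ are.
\end{Lemm}
\begin{proof}
We have
\[
\Pi(\tau_1,\ldots,\tau_k)=e^{-\theta A}U\,X(\tau_k-\theta)\cdots X(\tau_2-\theta)\,Ze^{\tau_1A}.
\]
Moving the factor $e^{-\theta A}U$ to the right end does not change the nonzero eigenvalues, and this proves the first claim.

Let $|X(s)|\le a$ for $s\ge0$, where $0<a<1$. Then $|\Pi(\tau_1,\ldots,\tau_k)|\le Ca^k$ whenever $\tau_1\ge0$ and $\tau_2,\ldots,\tau_k\ge\theta$. Since $A$ is Hurwitz, $x(t_k)$ differs from $Ge^{(t_k-t_{k-1})A}x(t_{k-1})$ by at most a fixed multiple of $\|u\|_\infty$. Summing a geometric series, we get for $T\in S_\theta$
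\[
|x(t)|\le C'a^{N(t,t_0)}|x_0|+C'\|u\|_\infty .
\]
As $N(t,t_0)\to\infty$, this implies ISS.
\end{proof}

We can now prove the main result.

\begin{Thm}
\label{ThmMain}
Let $q$ be as in Section \ref{Prelim} and let $\theta>0$.
\begin{itemize}
\item[(a)] Assume that \eqref{Lin} satisfies $q(A)=0$ and $\theta_*\le\theta$. Then every $\tau>\Theta_q(\theta)$ is certified by an exponential ISS-Lyapunov function which is a homogeneous polynomial, and
\[
\tL\le\Theta_q(\theta),\qquad\tav\le\Theta_q(\theta).
\]
\item[(b)] For every $\tau<\Theta_q(\theta)$ there is a system \eqref{Lin} of dimension $2\nu$ such that $A$ has minimal polynomial $q$, the system is ISS for each $T\in S_\theta$, and $\tL>\tau$, $\tav>\tau$.
\end{itemize}
\end{Thm}
\begin{proof}
(a) By \eqref{ThetaH} we may fix $c\in(0,\lambda)$ and $\eps>0$ with $H(c)+3\eps<c\tau$. Lemma \ref{LemPer} shows that
\begin{equation}
\label{Rho}
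\rho(\Pi(\tau_1,\ldots,\tau_k))\le1\quad\mbox{for all $k$ and all }\tau_1,\ldots,\tau_k\ge\theta .
\end{equation}
If all finite products from a bounded set of matrices have spectral radius at most $1$, then the joint spectral radius of the set is at most $1$ \cite{BW92}. In that case all matrices of the set have norm at most $e^\eps$ in some operator norm \cite{RS60}. Thus there is a norm $\|\cdot\|$ on $\R^n$ with $\|Ge^{tA}\|\le e^\eps$ for $t\ge\theta$.

We extend this estimate to all $t\ge0$. Let $\|x\|=1$ and let $\ell$ be a linear functional of norm $1$. The function $p(s):=\ell(Ge^{(\theta+s)A}x)$ belongs to $E_q$ and $\|p\|_+\le e^\eps$. Evaluating it at $s=t-\theta$, we obtain
\begin{equation}
\label{Extra}
\|Ge^{tA}\|\le e^\eps M(t-\theta)\le e^{\eps+H(c)-ct},\quad t\ge0 .
\end{equation}

For $\eta>0$ define
\[
W(x):=\sup_{t\ge0}e^{ct}\|Ge^{tA}x\|+\eta\sup_{t\ge0}e^{ct}|e^{tA}x| .
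\]
Since $c<\lambda$, this is a norm. By \eqref{Extra} we can choose $\eta$ so small that $\|Gx\|\le W(x)\le e^{H(c)+2\eps}\|x\|$ for all $x$. Applying the right inequality to $Gx$ and then the left one to $x$, we get the second of the estimates
\begin{equation}
\label{West}
W(e^{tA}x)\le e^{-ct}W(x)\quad(t\ge0),\qquad W(Gx)\le e^{H(c)+2\eps}W(x).
\end{equation}
The first one is immediate from the definition.

Next we replace $W$ by a polynomial, using the standard approximation of a maximum by power means. Let $\Omega$ be the unit ball of the norm dual to $W$, and for $l\in\N$ put
\[
V(x):=\frac{1}{\operatorname{vol}\Omega}\int_\Omega(y\cdot x)^{2l}\,dy .
\]
As $l\to\infty$, the functions $V^{1/(2l)}$ increase to $W$. By Dini's theorem the convergence is uniform on the unit sphere. Hence for large $l$ we have $e^{-\eps}W\le V^{1/(2l)}\le W$, and so
\[
V(Gx)\le e^{-d_l}V(x),\qquad d_l:=-2l(H(c)+3\eps)<0 .
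\]
For $t\ge0$ the matrix $Y:=e^{t(A+cI)}$ satisfies $Y^\top\Omega\subset\Omega$ by \eqref{West}. A change of variables gives $V(Yx)\le V(x)/\det Y$, that is,
\[
V(e^{tA}x)\le e^{-c_lt}V(x),\qquad c_l:=(2l+n)c+\trace A .
\]
Consequently $\nabla V(x)\cdot Ax\le-c_lV(x)$. Since $-d_l/c_l\to(H(c)+3\eps)/c<\tau$, we can fix $l$ with $c_l>0$ and $-d_l/c_l<\tau$.

It remains to include the inputs. The polynomial $V$ is homogeneous and positive definite. Hence there is $C$ such that for $\zeta\in(0,1]$ and $|u|\le\zeta V(x)^{1/(2l)}$
\begin{equation}
\label{Inputs}
|\nabla V(x)\cdot Bu|+|V(Gx+Du)-V(Gx)|\le C\zeta V(x).
\end{equation}
For small $\zeta$ the function $V$ is therefore an exponential ISS-Lyapunov function with $\chi(r)=(r/\zeta)^{2l}$ and with rate coefficients arbitrarily close to $c_l,d_l$. It certifies $\tau$, and \eqref{ExpBound} completes the proof of (a).

(b) Apply Lemma \ref{LemTwo} to $h=M$, and let $s_1,s_2,i,j$ be the resulting numbers. Slightly shrinking the extremal functions for $M(s_1)$ and $M(s_2)$, we find $p_1,p_2\in E_q$ with
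\[
\|p_1\|_+<1,\quad\|p_2\|_+<1,\quad|p_1(s_1)|^i\,|p_2(s_2)|^j>1 .
\]
Let $A_0$ be the companion matrix of $q$ and let $v$ be a cyclic vector for it. An element of $E_q$ is determined by its derivatives of orders $0,\ldots,\nu-1$ at zero, and the vectors $v,\ldots,A_0^{\nu-1}v$ are independent. Thus $p_k(s)=w_k^\top e^{sA_0}v$ for some $w_1,w_2\in\R^\nu$. For $\eta\in[0,\frac12)$ let
\[
R:=\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix},
\]
which is positive definite and has norm $1$. We use Lemma \ref{LemReal} with
\[
A=\dg(A_0,A_0),\quad U=\dg(v,v)R^{1/2},\quad Z=R^{1/2}\dg(w_1^\top,w_2^\top).
\]
Then $X(s)=R^{1/2}\Delta(s)R^{1/2}$, where $\Delta(s):=\dg(p_1(s),p_2(s))$. So the system is ISS for each $T\in S_\theta$. By Lemmas \ref{LemPer}, \ref{LemReal} and the first inequality in \eqref{Two}, it suffices to find $\eta$ and $l\in\N$ with
\begin{equation}
\label{Goal}
\rho\big(X(s_1)^{il}X(s_2)^{jl}\big)>1 .
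\end{equation}

If $|p_2(s_1)|\ge|p_1(s_1)|$ or $|p_1(s_2)|\ge|p_2(s_2)|$, then \eqref{Goal} holds with $\eta=0$ and $l=1$. Assume now that
\begin{equation}
\label{Dom}
|p_2(s_1)|<|p_1(s_1)|,\qquad|p_1(s_2)|<|p_2(s_2)| .
\end{equation}
For small $\eta>0$ the symmetric matrix $X(s_k)$, $k=1,2$, has an eigenvalue $\xi_k$ close to $p_k(s_k)$, whose modulus is larger than that of the other eigenvalue. We fix such an $\eta>0$ with $|\xi_1^i\xi_2^j|>1$, and denote the corresponding unit eigenvectors by $e_1,e_2$.

If $e_1$ and $e_2$ were orthogonal, then $X(s_1)$ and $X(s_2)$ would have a common eigenbasis and would commute. This would mean $\Delta(s_1)R\Delta(s_2)=\Delta(s_2)R\Delta(s_1)$. The off-diagonal entries would give $p_1(s_1)p_2(s_2)=p_1(s_2)p_2(s_1)$, contrary to \eqref{Dom}. Hence $e_1\cdot e_2\ne0$. As $l\to\infty$,
\[
\trace\big(X(s_1)^{il}X(s_2)^{jl}\big)=(\xi_1^i\xi_2^j)^l\big((e_1\cdot e_2)^2+o(1)\big).
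\]
The modulus of this trace tends to infinity, and \eqref{Goal} follows.
\end{proof}

\begin{Rem}
\rm The upper estimate carries over to the switched systems $\dot x=A_{\sigma(t)}x$ of \cite{DRT25}. Let there be finitely many Hurwitz modes $A_i$, and let $M_i$ correspond to the minimal polynomial of $A_i$. Suppose that all solutions are bounded for each signal with dwell time $\theta$. Then all products of the matrices $e^{tA_i}$, $t\ge\theta$, have spectral radius at most $1$. Take $\tau>\tau'>J_\theta[\max_iM_i]$. The proof of \eqref{Extra} gives a common norm and $c>0$ with $\|e^{tA_i}\|\le e^{c(\tau'-t)}$ for all $i$ and $t\ge0$. Multiplying these estimates, we obtain exponential stability for every signal with average dwell time $\tau$. We do not claim sharpness in this setting.
\end{Rem}

\subsection{Systems with a prescribed flow matrix}

Now we fix a Hurwitz matrix $A$ with minimal polynomial $q$ and vary only the remaining data. Denote
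\[
\Theta_A(\theta):=\sup\{\tL:\ \text{\eqref{Lin} has flow matrix $A$ and }\theta_*\le\theta\}.
\]
All statements of this subsection hold, with the same proofs, if $\tL$ is replaced here by $\tav$.

\begin{Lemm}
\label{LemRank}
If $p\in E_q$ and $\|p\|_+\le1<\max_{[-\theta,0]}|p|$, then $\Theta_A(\theta)\ge J_\theta[|p|]$. Jump matrices of rank one suffice for this estimate.
\end{Lemm}
\begin{proof}
Since $q$ is the minimal polynomial, there is $v$ for which $v,\ldots,A^{\nu-1}v$ are independent. As above, $p(s)=w^\top e^{sA}v$ for some $w$. Let $\tau<J_\theta[|p|]$. By Lemma \ref{LemTwo}, inequalities \eqref{Two} hold for $h=|p|$, and hence for $h=a|p|$ with $a<1$ close to $1$. For $G=ae^{-\theta A}vw^\top$, Lemmas \ref{LemReal} and \ref{LemPer} give $\theta_*\le\theta$ and $\tL,\tav>\tau$.
\end{proof}

\begin{Thm}
\label{ThmAsym}
For every Hurwitz matrix $A$ and every $\theta>0$
\begin{equation}
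\label{Sandwich}
\max\Big\{\theta+\tcut,\ \frac{\ln M(-\theta)}{\lambda}\Big\}\le\Theta_A(\theta)\le\Theta_q(\theta).
\end{equation}
Both $\Theta_A(\theta)$ and $\Theta_q(\theta)$ tend to $\tcut$ as $\theta\to0$, and as $\theta\to\infty$ both are equal to
\begin{equation}
\label{Asym}
\frac{\Lambda}{\lambda}\,\theta+\frac{\kappa-1}{\lambda}\ln\theta+O(1).
\end{equation}
\end{Thm}
\begin{proof}
The right inequality in \eqref{Sandwich} is Theorem \ref{ThmMain}(a). Take $p$ with $\|p\|_+=|p(\tcut)|=1$. By Lemma \ref{LemM} it satisfies the assumptions of Lemma \ref{LemRank}, and the point $s=\tcut$ in \eqref{Theta} gives $J_\theta[|p|]\ge\theta+\tcut$.

The functions $p\in E_q$ which have a nonzero component belonging to a root with real part $-\lambda$ are dense in $E_q$. Choose one with $\|p\|_+\le1$ and with $|p(-\theta)|>1$ arbitrarily close to $M(-\theta)$. For $h=|p|$ the supremum in \eqref{Theta} is infinite if $c>\lambda$, and it is at least $\lambda^{-1}\ln|p(-\theta)|$ if $c\le\lambda$. Lemma \ref{LemRank} now completes the proof of \eqref{Sandwich}.

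Let $\sigma>\tcut$. Since $M\le M(\sigma)<1$ on $[\sigma,\infty)$ and $M$ decays exponentially, there is $c>0$ with $M(s)\le e^{-c(s-\sigma)}$ for all $s\ge\sigma$. With this $c$, which does not depend on $\theta$,
\[
\Theta_q(\theta)\le\theta+\sigma+c^{-1}\ln M(-\theta).
\]
The right-hand side tends to $\sigma$ as $\theta\to0$. Together with \eqref{Sandwich} this gives the limit at zero.

The lower estimate in \eqref{Asym} follows from \eqref{Sandwich} and \eqref{Mminus}. For the upper one let $\theta$ be large and $c=\lambda-1/\theta$. For $t\in[0,\theta]$, \eqref{Mminus} yields
\[
ct+\ln M(t-\theta)\le\Lambda\theta+(\kappa-1)\ln\theta+O(1).
\]
For $t=\theta+s$ with $s\ge0$, \eqref{Mplus} yields
\begin{align*}
ct+\ln M(s)&\le\lambda\theta-s/\theta+(\kappa_0-1)\ln(1+s)+O(1)\\
&\le\lambda\theta+(\kappa_0-1)\ln\theta+O(1).
\end{align*}
Both estimates are uniform in $t$. Either $\Lambda>\lambda$ or $\kappa_0=\kappa$, and in both cases $H(c)\le\Lambda\theta+(\kappa-1)\ln\theta+O(1)$. It remains to use \eqref{ThetaH} and $1/c=1/\lambda+O(1/\theta)$.
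\end{proof}

\begin{Rem}
\rm For a Hurwitz matrix $A$, the equality $\tL=\theta_*$ holds for all jump matrices if and only if $A=-\lambda I$. Indeed, in this case $M(s)=e^{-\lambda s}$ and $\Theta_q(\theta)=\theta$. Otherwise $\tcut>0$, and by \eqref{Sandwich} there is no constant $C$ such that $\tL\le C\theta_*$ for all $G$.
\end{Rem}

For real spectrum we can say more. In this case a nonzero element of $E_q$ has at most $\nu-1$ real zeros, counted with multiplicity. Moreover, there are $P\in E_q$ and points $0=\sigma_1<\ldots<\sigma_\nu$ with
\[
\|P\|_+=1,\qquad P(\sigma_k)=(-1)^{k-1},\quad k=1,\ldots,\nu,
\]
see \cite{KS66} and \cite[Section 3]{PJ14}. Up to sign, $P$ is the Chebyshev polynomial of $E_q$.

\begin{Thm}
\label{ThmCheb}
Let the Hurwitz matrix $A$ have real spectrum and let $\nu\ge2$. Then $\tcut=\sigma_\nu$, and for every $\theta>0$
\begin{equation}
\label{Cheb}
\Theta_A(\theta)=\Theta_q(\theta)=\frac{\ln P(-\theta)}{c_\theta},\qquad
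c_\theta:=\inf_{s\ge\sigma_\nu}\frac{\ln P(-\theta)-\ln|P(s)|}{\theta+s}.
\end{equation}
The supremum $\Theta_A(\theta)$ is approached by jump matrices of rank one.

If in addition $-\lambda$ is a simple root of $q$ and $b:=\lim_{s\to\infty}e^{\lambda s}|P(s)|$, then $c_\theta=\lambda$ whenever $P(-\theta)\ge be^{\lambda\theta}$. The last inequality holds for all large $\theta$.
\end{Thm}
\begin{proof}
Let $L_k\in E_q$ be equal to $1$ at $\sigma_k$ and to $0$ at the other points $\sigma_j$. These $\nu-1$ zeros are simple, and $L_k$ has no others. Hence for $s\notin[0,\sigma_\nu]$ the numbers $(-1)^{k-1}L_k(s)$, $k=1,\ldots,\nu$, have a common sign. For such $s$ and for $\|p\|_+\le1$ we obtain
\[
|p(s)|=\Big|\sum_kp(\sigma_k)L_k(s)\Big|\le\sum_k|L_k(s)|=|P(s)| .
\]
Thus $M=|P|$ outside $(0,\sigma_\nu)$, and by monotonicity $M=1$ on $[0,\sigma_\nu]$. The derivative $P'\in E_q$ vanishes at $\sigma_2,\ldots,\sigma_\nu$ and so nowhere else. Therefore $|P|<1$ on $(\sigma_\nu,\infty)$ and $\tcut=\sigma_\nu$.

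For $h=M$ as well as for $h=|P|$, the maximum over $[0,\sigma_\nu]$ of the expression in \eqref{Theta} equals $\theta+\sigma_\nu$. Consequently $J_\theta[M]=J_\theta[|P|]$. All zeros $z_1<\ldots<z_{\nu-1}$ of $P$ lie in $(0,\sigma_\nu)$, so $P(-\theta)=M(-\theta)>1$. Lemma \ref{LemRank} and \eqref{Sandwich} show that $\Theta_A(\theta)=\Theta_q(\theta)$ and that rank one suffices.

Let us compute this number. The function $P'+\lambda P$ is a nonzero element of the space corresponding to the polynomial $q(z)/(z+\lambda)$, so it has at most $\nu-2$ zeros. By Rolle's theorem, applied to $e^{\lambda s}P(s)$, it has that many in $(z_1,z_{\nu-1})$. Hence $e^{\lambda s}|P(s)|$ decreases on $(-\infty,z_1]$ and increases on $[z_{\nu-1},\infty)$. In particular, for $c\le\lambda$ the function $e^{cs}P(s)$ decreases on $[-\theta,0]$, and
\begin{equation}
\label{MaxTwo}
\frac{H(c)}{c}=\max\Big\{\frac{\ln P(-\theta)}{c},\ \sup_{s\ge\sigma_\nu}\Big(\theta+s+\frac{\ln|P(s)|}{c}\Big)\Big\}.
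\end{equation}
The quotient which defines $c_\theta$ is continuous and positive, and by \eqref{Mplus} it tends to $\lambda$ as $s\to\infty$. So $0<c_\theta\le\lambda$. For $c\le c_\theta$ the maximum in \eqref{MaxTwo} is given by the first term, which is smallest at $c=c_\theta$. If $c_\theta<c\le\lambda$, then the infimum in \eqref{Cheb} is attained at some point $s$. Since $\ln|P(s)|\le0$, we have
\[
\frac{H(c)}{c}\ge\theta+s+\frac{\ln|P(s)|}{c_\theta}=\frac{\ln P(-\theta)}{c_\theta}.
\]
This proves \eqref{Cheb}.

Finally, let $-\lambda$ be simple. Then $b$ is finite and $|P(s)|\le be^{-\lambda s}$ for $s\ge\sigma_\nu$. Thus $P(-\theta)\ge be^{\lambda\theta}$ implies $c_\theta\ge\lambda$. Here $\Lambda>\lambda$, so by \eqref{Mminus} this inequality is true for large $\theta$.
\end{proof}

\subsection{Example}

Let $A=-\dg(1,3,\ldots,2n-1)$ with $n\ge2$. Then $E_q$ consists of the odd polynomials in $e^{-s}$ of degree at most $2n-1$. Hence $P(s)=C_{2n-1}(e^{-s})$, where $C_k(\cos\phi)=\cos k\phi$ is the classical Chebyshev polynomial. We have $\lambda=1$, $b=2n-1$ and $\tcut=-\ln\sin\frac{\pi}{4n-2}$. Theorem \ref{ThmCheb} gives
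\[
\Theta_A(\theta)=\ln C_{2n-1}(e^\theta)\quad\mbox{whenever}\quad C_{2n-1}(e^\theta)\ge(2n-1)e^\theta .
\]

For $n=2$ and $\theta=\ln2$ we get $C_3(2)=26$. So each linear system with $A=\dg(-1,-3)$ which is ISS for the dwell time $\ln2\approx0.69$ satisfies $\tL,\tav\le\ln26\approx3.26$. The construction of Lemma \ref{LemRank} leads to
\[
G=a\begin{pmatrix}-6&8\\-24&32\end{pmatrix},\qquad\tfrac1{26}<a<1 .
\]
Here $X(s)=a(4e^{-3s}-3e^{-s})$, and the system is ISS for each $T\in S_{\ln2}$. On the other hand, $k$ intervals of length zero and one interval of length $t$ give a product with spectral radius $a(26a)^k|6e^{-t}-32e^{-3t}|$. For $t=k\tau$ with $0<\tau<\ln(26a)$ it exceeds $1$ when $k$ is large. By Lemma \ref{LemPer}, no ISS-Lyapunov function certifies a dwell time below $\ln(26a)$. For $a$ close to $1$ this is about $4.7$ times a dwell time which is in fact sufficient.

\subsection{Quadratic ISS-Lyapunov functions}

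The polynomial in Theorem \ref{ThmMain} may have a high degree. For large $\theta$, however, quadratic functions meet the worst-case bound up to an additive constant.

\begin{Prop}
There are $C$ and $\theta_0$, depending only on $q$ and $n$, with the following property. If \eqref{Lin} satisfies $q(A)=0$ and $\theta_*\le\theta$, where $\theta\ge\theta_0$, then a quadratic exponential ISS-Lyapunov function certifies $\Theta_q(\theta)+C$.
\end{Prop}
\begin{proof}
Let $c=\lambda-1/\theta>0$. We first recall an inequality which is classical for M\"untz systems, cf.\ \cite{BE95}:
\begin{equation}
\label{Point}
p(0)^2\le k_c\int_0^\infty e^{2ct}p(t)^2dt,\quad p\in E_q,\qquad k_c:=2\sum_{j=1}^\nu(\lambda_j-c).
\end{equation}
Indeed, in the inner product given by this integral the operator $L=\frac{d}{dt}+c$ on $E_q$ satisfies $\langle Lp,p\rangle=-p(0)^2/2$. For an orthonormal basis $\{p_j\}$ this gives $\sum_jp_j(0)^2=-2\trace L=k_c$, and \eqref{Point} follows from the Cauchy--Schwarz inequality.

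Take a norm which satisfies the first inequality in \eqref{Extra} with $\eps=1$. By John's theorem \cite{Joh48} there is an inner product norm with $\|x\|\le|x|_E\le\sqrt n\,\|x\|$. Put
\[
V(x):=\int_0^\infty e^{2ct}\big(|Ge^{tA}x|_E^2+\eta|e^{tA}x|_E^2\big)dt,\qquad
I_c:=\int_0^\infty e^{2ct}M(t-\theta)^2dt .
\]
Then $V(e^{tA}x)\le e^{-2ct}V(x)$, and $V(x)\le8nI_c|x|_E^2$ for small $\eta>0$, because $e^2<8$. Applying \eqref{Point} to the coordinates of $Ge^{tA}x$ in a basis orthonormal for $|\cdot|_E$, we get $|Gx|_E^2\le k_cV(x)$. Hence $V(Gx)\le8nk_cI_cV(x)$.

Split the integral $I_c$ at $t=\theta$. By \eqref{Mplus} and \eqref{Mminus},
\[
I_c=O\Big(\frac{\theta^{2\kappa-2}e^{2\Lambda\theta}}{\Lambda-c}+\theta^{2\kappa_0-1}e^{2\lambda\theta}\Big).
\]
We have $k_c\le2\nu(\Lambda-c)$. If $\Lambda>\lambda$, the second term is negligible. If $\Lambda=\lambda$, then $\kappa_0=\kappa$ and $k_c=2\nu/\theta$. In both cases $k_cI_c=O(\theta^{2\kappa-2}e^{2\Lambda\theta})$. Inputs are treated as in \eqref{Inputs}. Thus $V$ certifies a dwell time $(\Lambda\theta+(\kappa-1)\ln\theta+O(1))/c$, which is $\Theta_q(\theta)+O(1)$ by \eqref{Asym}. All constants depend only on $q$ and $n$.
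\end{proof}

\subsection{Nonlinear systems}
\label{Nonlin}

Near the equilibrium the upper estimate remains valid.

\begin{Prop}
Let \eqref{Sys} satisfy $\theta_*\le\theta$ for some $\theta>0$, and let $q(A)=0$ for $A:=\partial_xf(0,0)$. For every $\tau>\Theta_q(\theta)$ there is a positive definite homogeneous polynomial $V$ which satisfies \eqref{LF} for all $x$ in a neighborhood of $0$, with linear rates $\varphi(s)=cs$, $\alpha(s)=e^{-d}s$ such that $c>0$ and $-d/c<\tau$.
\end{Prop}
\begin{proof}
Let \eqref{Lin} be the linearization of \eqref{Sys}. Take a periodic sequence with intervals $\tau_1,\ldots,\tau_k>\theta$. The period map of the unforced system is $C^1$ near $0$, and its derivative at $0$ is $\Pi(\tau_1,\ldots,\tau_k)$. By ISS the fixed point $0$ is Lyapunov stable. A fixed point of a $C^1$ map on $\R^n$ is unstable if the derivative has an eigenvalue outside the closed unit disc, so $\rho(\Pi(\tau_1,\ldots,\tau_k))\le1$. By continuity \eqref{Rho} holds.

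This is the only consequence of $\theta_*\le\theta$ used in the proof of Theorem \ref{ThmMain}(a). We thus obtain $V$ for the linearization. On the set $|u|\le\zeta V(x)^{1/(2l)}$ the nonlinear terms of $f$ and $g$ are $o(|x|)$. They contribute $o(V(x))$ to both inequalities in \eqref{LF}, and near $0$ they are absorbed by a small change of the rates.
\end{proof}

No global counterpart exists. This is so even for the flow matrix $-I$, for which linear jumps cause no loss at all.

\begin{Prop}
The system
\[
\left\{
\begin{array}{lll}
\dot x_1=-x_1, & \dot x_2=-x_2+u, & t\notin T,\\
x_1=x_1^-, & x_2=x_1^-x_2^-, & t\in T,
\end{array}
\right.
\]
is ISS for every impulse time sequence, so that $\theta_*=\tav=0$. Nevertheless $\tL=\infty$.
\end{Prop}
\begin{proof}
Fix $T$, assume $t_0=0$ and put $r:=\max\{1,|x_0|\}$. Then $|x_1(t)|\le re^{-t}$. The jumps in $(s,t]$ multiply $|x_2|$ altogether by at most $K(r):=r^{N(\ln r,0)}$, and by at most $1$ if $s\ge\ln r$. Denote $y:=K(r)|x_0|e^{-t}$. Variation of constants and the inequality $\int_0^{\ln r}e^sds\le|x_0|$ give
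\[
|x(t)|\le2y+y\|u\|_\infty+\|u\|_\infty\le(2y+y^2)+(\|u\|_\infty+\|u\|_\infty^2).
\]
The function $K$ is finite and nondecreasing, so the first bracket has a $\KL$ majorant. This proves ISS.

Suppose that $V$ certifies some $\theta$, and let $F$ be as in the proof of Lemma \ref{LemPer}. Take $u=0$ and $a>e^\theta$. The $k$-th iterate of the jump map sends $(a,1)$ to $(a,a^k)$. The flow carries this point in time $k\ln a$ to $(a^{1-k},1)$. By \eqref{LF} and \eqref{FDT},
\[
F(\psi_1(1))\le F(V(a^{1-k},1))\le F(V(a,1))+k(\theta-\ln a).
\]
For large $k$ this is false.
\end{proof}

\section{Conclusion}
\label{Concl}

For linear impulsive systems with a Hurwitz flow matrix we have found the exact worst-case cost of checking a dwell time by a single ISS-Lyapunov function. Among the systems with minimal polynomial $q$ and $\theta_*\le\theta$, the supremum of the best certified dwell time equals $\Theta_q(\theta)$, and so does the supremum of the minimal average dwell time. Non-exponential Lyapunov functions do not improve this worst case. For nonlinear systems whose linearized flow is Hurwitz, the bound on the certified dwell time holds locally but may fail globally.

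If the spectrum is not real, we have proved sharpness in dimension $2\deg q$. For an individual matrix $A$ we then know only the estimates and the two asymptotic statements of Theorem \ref{ThmAsym}, and it is open whether $\Theta_A=\Theta_q$ always holds. It would also be interesting to treat the opposite situation, in which the flow is unstable and the jumps stabilize.

\end{document}
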